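# On the Complexity of Reverse Engineering Syntactic Tree Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how hard it is to find the most relevant features of a syntactic tree kernel machine. Contributions of positive and negative support vectors can cancel, so heavy fragments may be hidden behind light ones. We prove that, for any decay factor $\lambda<1$, this effect has only logarithmic range, whatever the coefficients of the machine. As a result, the $k$ heaviest fragments of a model with $N$ nodes can be listed exactly in time $kN^{O(\log N)}$. Under the Exponential Time Hypothesis, the order of this exponent is optimal, even for hard-margin SVMs with inverse-polynomial margin. For such machines on binary trees, finding a heaviest fragment takes polynomial time if $\lambda<1/4$, takes quasi-polynomial time if $1/4\le\lambda<1$, and is NP-hard if $\lambda=1$.

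## 1 Introduction

The Syntactic Tree Kernel (STK) of Collins and Duffy (2002) lets a classifier use exponentially many fragments of a parse tree without listing them. The trained model therefore does not show which fragments it relies on. Pighin and Moschitti (2009; 2010) proposed to recover this information by mining the largest components of the gradient $\vec w$ of a Support Vector Machine (SVM).

Their miner starts from single productions and keeps expanding the fragments that are heavy enough. Its justification is that, within one tree, an expansion is lighter than the fragment it comes from. This can fail in the gradient, which is a signed sum over many trees (Pighin and Moschitti, 2010, footnote 4). For example, label the four trees (S (A $a$) (B $b$)), with $a,b\in\{0,1\}$, by the parity of $a+b$. Every proper fragment then has weight zero. It has remained open how far such cancellation can go, and whether the heaviest fragments can be found with less than exponential search.

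We answer both questions. Let $N$ be the total number of nodes in the support vectors.

(i) For $\lambda<1$, every fragment of nonzero weight either has $O(\log N)$ branches, or becomes strictly heavier when a suitable set of $O(\log N)$ productions is removed. This requires no assumption on the grammar, the coefficients or the margin.

(ii) Hence a miner with logarithmic lookahead lists the fragments in their exact order of relevance, in time $N^{O(\log N)}$ per fragment.

(iii) Under standard complexity assumptions, time $N^{o(\log N)}$ is not enough, even to approximate the largest weight within a small polynomial factor. The hard instances are exact SVM solutions.

Table 1 gives the resulting classification for binary trees. If the arity is unrestricted, its middle row holds for all $0<\lambda<1$.

| Decay factor | Cost of finding a heaviest fragment | Theorems |
|---|---|---|
| $0<\lambda<1/4$ | $n^{O(1)}$ | 3 |
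| $1/4\le\lambda<1$ | $n^{\Theta(\log n)}$ | 2 and 4 |
| $\lambda=1$ | NP-hard, with $n=N^{O(1)}$ | 5 |

Table 1: Reverse engineering on binary trees. Here $n=N+1/\gamma$, where $\gamma$ is the margin. The lower bound in the middle row assumes the Exponential Time Hypothesis.

The paper proceeds as follows: Section 2 defines fragment weights; Section 3 bounds the range of cancellation; Section 4 discusses earlier work; Section 5 gives the mining algorithms; Section 6 proves the lower bounds; Section 7 concludes.

## 2 Kernel Machines and Their Fragments

### 2.1 The STK Space

Trees are finite, rooted, ordered and labeled, and have at least one internal node. A tree is *binary* if no node has more than two children.

A *shape* of a tree $T$ is a nonempty connected set $S$ of internal nodes. Its *fragment* is the labeled tree formed by the nodes of $S$ and all their children. We say that the fragment *occurs at* the top node of $S$. The *size* $s(f)$ of a fragment $f$ is its number of internal nodes, and $t_f(T)$ is the number of nodes of $T$ at which it occurs.

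For $0<\lambda\le1$, STK is $K(T,T')=\phi(T)\cdot\phi(T')$, where
$$\phi_f(T)=\lambda^{s(f)/2}\,t_f(T)$$
(Pighin and Moschitti, 2010, Theorem 1).

### 2.2 Weights in the Gradient

A *machine* consists of trees $T_1,\dots,T_\ell$, classes $y_i=\pm1$ and coefficients $\alpha_i\ge0$. With the normalized vectors $\vec x_i=\phi(T_i)/\|\phi(T_i)\|$, its gradient is $\vec w=\sum_i\alpha_iy_i\vec x_i$. Putting $a_i=\alpha_iy_i/\|\phi(T_i)\|$, we have
$$w_f=\lambda^{s(f)/2}\,c(f),\qquad c(f)=\sum_{i=1}^{\ell}a_i\,t_f(T_i).\tag{1}$$
The *relevance* of $f$ is $|w_f|$, and "heavier" means more relevant. We write $W=\max_f|w_f|$. The total number of nodes is $N$, and $\nu$ is the number of nodes of the largest tree.

The *margin* of a machine with $\vec w\ne0$ is $\gamma=\|\vec w\|/\sum_i\alpha_i$. A hard-margin SVM satisfies $\sum_i\alpha_i=\|\vec w\|^2$, so this is its usual geometric margin. We set $n=N+1/\gamma$.

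In complexity statements, $\lambda$ is a fixed rational number, on which implicit constants may depend. The input consists of the trees and of the $a_i$, given as rationals up to a common positive factor. Upper bounds count arithmetic operations; bit complexity adds a polynomial factor. Relevances are compared through their squares.

### 2.3 Tips

A *tip* of a fragment is an internal node whose children are all leaves of the fragment. Thus tips count the branches of a fragment, however long they are. To *cut* a tip is to delete its children, which reduces the size by one. If $f$ has at least two tips, its root is not a tip, and cutting any set of tips leaves a fragment.

## 3 Cancellation in Exponentially Large Spaces

The coefficients $a_i$ may differ by exponential factors, because the norms $\|\phi(T_i)\|$ do. We therefore need a bound on cancellation that ignores their magnitudes. It comes from the following property of sparse polynomials, where $|z|$ is the number of ones in $z$.

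**Lemma 1.** *Let $0<r<1$, and let $g$ be a real multilinear polynomial in $t$ variables with at most $N$ monomials. Suppose that $g(0)=1$ and $|g(z)|\le r^{|z|}$ for all $z\in\{0,1\}^t$. Then $t<8h/(1-r)$, where $h=\lceil\log_2N\rceil+2$.*

*Proof.* Choose a set $R$ of variables uniformly at random. The probability that it contains all the variables of some monomial of degree at least $h$ is at most $N2^{-h}\le1/4$. The probability that $|R|\ge t/2$ is at least $1/2$. Fix $R$ with $|R|\ge t/2$ that contains no such monomial.

Let $q(p)$ be the value of $g$ when the variables in $R$ equal $p$ and the others equal zero. Then $\deg q<h$ and $q(0)=1$. By multilinearity, $q(p)$ is the mean of $g$ when the variables in $R$ are independent bits of mean $p$. Hence, for $1/2\le p\le1$,
$$|q(p)|\le\bigl(1-p(1-r)\bigr)^{|R|}\le e^{-(1-r)t/4}.$$

By the extremal property of Chebyshev polynomials, a polynomial of degree at most $h$ that is bounded by $1$ on $[-1,1]$ is bounded by $(3+2\sqrt2)^h<6^h$ at $-3$ (Rivlin, 1990). The affine map $p\mapsto4p-3$ sends $[1/2,1]$ onto $[-1,1]$ and $0$ to $-3$. Therefore $1\le6^he^{-(1-r)t/4}$. Since $4\ln6<8$, the claim follows. □

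For $\lambda<1$, define
$$\tau=\left\lceil\frac{8\,(\lceil\log_2N\rceil+2)}{1-\sqrt\lambda}\right\rceil ,\tag{2}$$
and call a fragment *thin* if it has fewer than $\tau$ tips.

**Theorem 1.** *Let $\lambda<1$. In any machine, let $f$ be a fragment with $w_f\neq0$, and let $D$ be any set of $\tau$ tips of $f$. Then cutting some subset of $D$ gives a strictly heavier fragment. In particular, if $\vec w\ne0$, every heaviest fragment is thin.*

*Proof.* For $z\in\{0,1\}^D$, let $f_z$ be obtained by cutting the tips $j$ with $z_j=1$. Let $f_{\mathbf 1}$ be the fragment in which all of $D$ is cut.

Fix a node $x$ of a support vector. If $f_{\mathbf 1}$ does not occur at $x$, no $f_z$ does. Otherwise each $j\in D$ corresponds to a definite node below $x$. Let $D_x$ be the set of those $j$ for which this node does not have the production that $j$ has in $f$. Then $f_z$ occurs at $x$ exactly when all the tips in $D_x$ are cut. The indicator of this event is the single monomial $\prod_{j\in D_x}z_j$.

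Summing over $x$, we find that $g(z)=c(f_z)/c(f)$ is a multilinear polynomial with at most $N$ monomials and $g(0)=1$. Also $s(f_z)=s(f)-|z|$. If no $f_z$ were heavier than $f$, Eq. 1 would give $|g(z)|\le\lambda^{|z|/2}$ for all $z$. This contradicts Lemma 1 with $r=\sqrt\lambda$ and $t=\tau$. □

The dual form of the theorem is a lossless feature selection rule.

**Corollary 1.** *Let $\lambda<1$, and fix trees $T_1,\dots,T_\ell$ with $N$ nodes in total. For every linear model $\vec u$ over their fragments, there is a model $\vec u'$ over their thin fragments such that $\vec u'\cdot\vec x_i=\vec u\cdot\vec x_i$ for all $i$ and $\|\vec u'\|_1\le\|\vec u\|_1$.*

*Proof.* Let $X_f\in\mathbb R^\ell$ list the values of feature $f$ in $\vec x_1,\dots,\vec x_\ell$. For any $\beta\in\mathbb R^\ell$, the numbers $\beta\cdot X_f$ are the weights of a machine. Theorem 1 gives $|\beta\cdot X_f|\le\max_{f'\text{ thin}}|\beta\cdot X_{f'}|$. By the separation theorem, $X_f$ is a convex combination of vectors $\pm X_{f'}$ with $f'$ thin. Substitute these combinations into $\sum_fu_fX_f$. □

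Thus $\ell_1$-regularized learning can be restricted to the thin fragments without changing its optimal value, for every loss function and every labeling.

**Remark 1.** The order of $\tau$ is optimal in both $N$ and $\lambda$. Let $f$ be a root with $t$ distinctly labeled pre-terminal children, each with one word. Any multilinear polynomial with $M$ monomials equals $c(f_z)$ for a machine with $(2t+1)M$ nodes: for each monomial, take a copy of $f$ whose words are changed at the variables of that monomial. So it suffices to show that Lemma 1 is tight.

For $r\le3/4$, use $\prod_j(1-z_j)$. For $\delta=1-r<1/4$, take $t_0=\lceil\delta^{-1}\ln\delta^{-1}\rceil$ and $G=\prod_{j\le t_0}(1-2\delta z_j)$. Its absolute coefficients sum to $\delta^{-O(1)}$, and $0\le G(z)\le(1-\delta)r^{|z|}$ for $z\neq0$. Sample $\delta^{-O(1)}$ nonconstant monomials in proportion to their absolute coefficients. By Hoeffding's inequality and a union bound, some such sample approximates $G-1$ within $\delta r^{t_0}$ on the whole cube. Adding $1$ gives a polynomial that satisfies the hypotheses of the lemma. Products of copies on disjoint variables then have $t=\Omega(\delta^{-1}\log N)$.

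**Remark 2.** The argument also applies outside trees. On binary vectors, the Gaussian kernel $e^{-\beta\|x-x'\|^2}$ is the normalization of $(1+\lambda)^{x\cdot x'}$, where $\lambda=e^{2\beta}-1$. Its features are the conjunctions $S$, scaled by $\lambda^{|S|/2}$. For fixed $\beta<\frac12\ln2$, Lemma 1 shows in the same way that a heaviest conjunction of a machine with $\ell$ support vectors has $O(\log\ell)$ variables.

## 4 Previous Work

The closest work is (Pighin and Moschitti, 2010), from which we take the relevance criterion and the expansion operator. It bounds the norm carried by large fragments, with a bound that is useful for $\lambda<1/\nu$, and evaluates its miner empirically.

Other methods search pattern spaces with anti-monotone bounds, which typically treat positive and negative examples separately (Kudo and Matsumoto, 2003; 2004; Suzuki and Isozaki, 2005; Qian and Liu, 2015). Such pruning is safe, but it does not detect cancellation, and we know of no subexponential guarantee for it. Theorem 3 uses an elementary bound of this kind. The margin guarantees of Paul et al. (2015) concern explicitly given feature matrices.

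NP-hardness is known for optimal correlated itemsets (Morishita and Sese, 2000) and for most probable strings (Casacuberta and de la Higuera, 2000). Theorem 5 is in the same spirit. In contrast, Theorem 2 implies that our problem is not NP-hard for any $\lambda<1$, unless NP has quasi-polynomial algorithms.

Lemma 1 combines a folklore random restriction, described by Chattopadhyay et al. (2025), with the Chebyshev argument used for small-error approximation of OR (Buhrman et al., 1999). Sets of logarithmic size also arise in population recovery (Wigderson and Yehudayoff, 2012; Lovett and Zhang, 2015; De et al., 2016) and in shifts of sparse polynomials (Agrawal et al., 2013). Those results detect or estimate a sparse object from small sets. Theorem 1 instead locates the exact maximum, with no additive error.

Our lower bounds use the standard division of a formula into blocks of square-root size (Megiddo and Vishkin, 1988; Aaronson et al., 2014), and the bilinear encoding of cuts from (Alon and Naor, 2006). The new steps are to realize the instances as trained SVMs and to control their margin down to $\lambda=1/4$.

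## 5 Mining Fragments Exactly

Let EXPAND$(f,\tau)$ be the set of fragments of the support vectors from which $f$ results by cutting between $1$ and $\tau$ tips. Algorithm 5.1 is a best-first search with this operator.

**Algorithm 5.1:** EXACT_MINER(model, $k$)

```
Q ← all thin fragments with nonzero weight
Seen ← Q
while Q ≠ ∅ and fewer than k fragments have been output
    remove a heaviest fragment f from Q and output it
    E ← { f' ∈ EXPAND(f, τ) \ Seen : f' has nonzero weight }
    Q ← Q ∪ E
    Seen ← Seen ∪ E
```

**Theorem 2.** *Let $\lambda<1$. For every machine, Algorithm 5.1 lists the $k$ heaviest fragments in order of relevance, or all those of nonzero weight if there are fewer than $k$. Its running time is*
$$k\,N^{O(1)}(\nu+1)^{\tau}=k\,N^{O(\log\nu)}.$$

*Proof.* At any iteration, let $f$ be a heaviest fragment of nonzero weight that has not been output. If $f$ is thin, it entered $Q$ at the start. Otherwise, Theorem 1 gives a strictly heavier $f'$ with $f\in$ EXPAND$(f',\tau)$. By the choice of $f$, the fragment $f'$ has already been output, so again $f\in Q$. This proves correctness.

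A shape is determined by its top node and its tips, so there are at most $N(\nu+1)^\tau$ thin fragments to generate. An expansion of $f$ is determined by an occurrence of $f$ and at most $\tau$ of its leaves, which gives the same bound for each call of EXPAND. Each weight is computed from Eq. 1 by matching the fragment at all $N$ nodes. There are at most $N2^\nu$ fragments in total, so operations on $Q$ and Seen take polynomial time with balanced search trees. □

**Remark 3.** The proof identifies two changes that make threshold-based greedy mining exact. The seeds must be the thin fragments, and expansions of all widths up to $\tau$ must be tried. Fragments below the threshold can then be discarded safely.

For small decay factors, a margin assumption gives polynomial time.

**Theorem 3.** *Let $\lambda<1/4$ and $L\ge1$. For machines on binary trees, all fragments of relevance at least $W/L$ can be listed in time $(nL)^{O(1)}$.*

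*Proof.* Scale the machine so that $\sum_i|a_i|=1$. Then $w_f^2\le N^2\lambda^{s(f)}$. Since $\|\phi(T_i)\|^2\ge\lambda$, we also have $\|\vec w\|^2\ge\lambda\gamma^2$. The number of shapes of size $s$ with a given top node is at most the $s$-th Catalan number, and hence at most $4^s$.

Choose $0<\theta<1$ with $4\lambda^{1-\theta}<1$. Then
$$\lambda\gamma^2\le\sum_fw_f^2\le W^{2\theta}\sum_{s\ge1}N4^s\,(N^2\lambda^s)^{1-\theta}=O(N^3W^{2\theta}).$$
So $W\ge n^{-O(1)}$. Enumerate shapes by increasing size $s$, and stop when $N\lambda^{s/2}$ is below $1/L$ times the best relevance found. No later fragment can qualify. The search stops at $s=O(\log(nL))$, after visiting $(nL)^{O(1)}$ shapes. □

## 6 Lower Bounds

We consider 3-CNF formulas with $m$ clauses, each on three distinct variables. We use two standard hypotheses in the following forms.

**ETH** (the Exponential Time Hypothesis). Satisfiability cannot be decided in time $2^{o(m)}$ (Impagliazzo et al., 2001).

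**Gap-ETH.** For some $0<\delta<1$, no randomized algorithm running in time $2^{o(m)}$ distinguishes satisfiable formulas from those in which at most $(1-\delta)m$ clauses can be satisfied (Dinur, 2016; Manurangsi and Raghavendra, 2017).

### 6.1 Two Preliminary Facts

The first lemma lets us identify the SVM solution of a symmetric training set.

**Lemma 2.** *Suppose that $\sum_iy_i=0$ and that, for some $Z,\rho>0$ and every $i$,*
$$K(T_i,T_i)=Z,\qquad y_i\sum_jy_jK(T_i,T_j)=\rho Z.$$
*Then the hard-margin SVM is the machine with all $\alpha_i=1/\rho$, and its margin is $\sqrt{\rho/\ell}$.*

*Proof.* With these coefficients and zero bias, $y_i\vec w\cdot\vec x_i=1$ for every $i$ and $\sum_i\alpha_iy_i=0$. The Karush–Kuhn–Tucker conditions therefore hold, and $\|\vec w\|^2=\sum_i\alpha_i=\ell/\rho$. □

For such a machine we rescale so that $a_i=y_i$. The soft-margin SVM with any parameter $C$ has the same direction, since $\alpha_i=\min(C,1/\rho)$ satisfies its optimality conditions.

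A *parity sum* with $M$ terms is a function of a vector $u$ over $\mathbb F_2$ of the form
$$P(u)=\sum_{i=1}^M\sigma_i(-1)^{v_i\cdot u},$$
where $\sigma_i=\pm1$ and the $v_i$ are distinct. Equivalently, it is a multilinear polynomial in $\pm1$ variables with $M$ monomials and coefficients $\pm1$. Let $\|P\|=\max_u|P(u)|$.

**Lemma 3.** *From a formula with $m$ clauses, of which at most $m^*$ can be satisfied together, one can build in polynomial time a parity sum with $12m$ terms, at most $11m$ variables and $\|P\|=4(m+m^*)$. There are $6m$ auxiliary variables, each occurring in two terms. Every term is, up to sign, an auxiliary variable times a non-auxiliary one.*

*Proof.* Use $\pm1$ variables, with negation as change of sign. Add a variable $z$, and call a literal true when it differs from $z$. For each clause $l_1\vee l_2\vee l_3$, add a variable $x$ and form the triples $(l_1,l_2,x)$ and $(-x,l_3,z)$. If the clause is true, $x$ can be chosen to make both triples nonconstant. If it is false, exactly one is nonconstant.

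For each of the three pairs $\{l,l'\}$ in each triple, add $\xi(l-l')$ to $P$, where $\xi$ is a new auxiliary variable. Maximizing $|P|$ over the auxiliary variables gives $\sum|l-l'|$, which is four times the number of nonconstant triples. □

### 6.2 Encoding a Parity Sum in an SVM

Consider an unlabeled tree in which some internal nodes, none above another, are designated as *probes*. Each probe has a *color* $j\in\{1,\dots,d\}$ and an *address* in $\mathbb F_2^d$. A shape *reads* a probe if it contains the probe or one of its descendants. It is *full* if it reads a probe of every color. The *mass* of a shape $S$ is $\lambda^{|S|}$.

We call the tree a *frame of order $d$* if it has the following three properties, with constants uniform in $d$.

- **(F1)** For every color $j$ and every $u'\in\mathbb F_2^d$, some automorphism of the unordered rooted tree permutes the probes, preserves their colors, adds $u'$ to the addresses of color $j$, and preserves the other addresses.
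- **(F2)** Let $s_0$ be the least size of a full shape. For any addresses $u_1,\dots,u_d$, some shape of size $s_0$ reads exactly one probe of each color $j$, and that probe has address $u_j$.
- **(F3)** The tree has $2^{O(d)}$ nodes, and the full shapes carry at least a $2^{-O(d)}$ fraction of the mass of all shapes.

**Lemma 4.** *Given a frame of order $d$ and a parity sum $P$ with $M$ terms on $d^2$ variables, one can build $M2^d$ labeled copies of the frame, with classes, whose hard-margin SVM has $a_i=y_i$ after rescaling and satisfies*
$$\gamma^2\ge2^{-O(d)}/M,\qquad W=\lambda^{s_0/2}\,\|P\|.$$
*The construction takes time polynomial in its output.*

*Proof.* Split each $v_i$ into blocks $v_{i1},\dots,v_{id}\in\mathbb F_2^d$. For every term $i$ and every $e\in\mathbb F_2^d$, define a tree $T(i,e)$ of class $\sigma_i(-1)^{|e|}$. In this tree, a probe of color $j$ and address $u$ has the *bit* $v_{ij}\cdot u+e_j$. Each node is labeled with its position in the frame. The labels of the proper descendants of a probe also include its bit.

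A fragment can occur only at its own position. Two trees have the same fragment on a shape exactly when their bits agree at all the probes that it reads. In particular, every $K(T,T)$ equals the total mass $Z$ of all shapes. The classes sum to zero.

*The SVM.* Fix $T=T(i,e)$ and a term $i'\ne i$. Choose $j$ and $u'$ with $(v_{ij}+v_{i'j})\cdot u'=1$. Let $e'$ and $e''$ differ only in coordinate $j$. The automorphism in (F1) maps the probes on which $T$ and $T(i',e')$ disagree onto those on which $T$ and $T(i',e'')$ disagree. These two trees therefore have equal kernel values with $T$. Their classes are opposite, so the trees of term $i'$ contribute zero to the sum in Lemma 2.

For term $i$ itself, a shape is shared by $T$ and $T(i,e')$ exactly when $e'$ agrees with $e$ on the colors read. The sum of $(-1)^{|e|+|e'|}$ over these $e'$ is one if the shape is full, and zero otherwise. Thus Lemma 2 applies, with $\rho$ the fraction of mass on full shapes. Property (F3) gives the margin bound.

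*The weights.* Let $f$ be a fragment. If its shape reads no probe of color $j$, flipping $e_j$ shows that $c(f)=0$.

Otherwise, choose one probe read by $f$ of each color $j$. Let $u_j$ be its address and $b_j$ the bit shown by $f$, and put $u=(u_1,\dots,u_d)$. For each $i$, the only tree that can contain $f$ has $e_j=b_j+v_{ij}\cdot u_j$ for all $j$. Its class is $(-1)^{|b|}\sigma_i(-1)^{v_i\cdot u}$.

Each further probe read by $f$ imposes one affine equation on $v_i$. The indicator of this equation is $(1\pm(-1)^{v_i\cdot u'})/2$, with a sign and a vector $u'$ that do not depend on $i$. Expanding the product of these indicators shows that $c(f)$ is an average of values of $\pm P$. Hence $|c(f)|\le\|P\|$. Since $s(f)\ge s_0$, we get $|w_f|\le\lambda^{s_0/2}\|P\|$.

Finally, apply (F2) to a maximizer $u$ of $|P|$. The resulting shape reads no further probes, so its fragments attain equality. □

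### 6.3 Constructing the Frames

We use a probabilistic description of mass. Set $Z(x)=1$ at a leaf and $Z(x)=1+\lambda\prod_{x'}Z(x')$ at an internal node, where $x'$ ranges over its children. Then $Z(x)-1$ is the mass of the shapes with top node $x$.

Declare each internal node $x$ *open* independently with probability $1-1/Z(x)$. The *root cluster* is the set of open nodes whose ancestors are all open. Induction on the tree gives, for every shape $S$ containing the root and for $S=\emptyset$,
$$\Pr[\text{the root cluster is }S]=\lambda^{|S|}/Z(\text{root}).\tag{3}$$
Suppose that $Z$ is largest at the root and that the tree has $\nu$ nodes. Then the total mass is at most $\nu Z(\text{root})$. A family of shapes that has probability $\pi$ in Eq. 3 therefore carries at least a fraction $\pi/\nu$ of the total mass.

**Lemma 5.** *Let $0<\lambda\le1$, and let $d$ be a sufficiently large power of two. A frame of order $d$ can be built in time $2^{O(d)}$. If $\lambda\ge1/4$, it can be chosen binary.*

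*Proof.* Without the arity restriction, take a root with $d2^d$ children, one probe for each color and address. Give each probe one leaf child. Properties (F1) and (F2) are immediate. Among shapes containing the root, the full ones carry at least a fraction $(\lambda/(1+\lambda))^d$ of the mass. The remaining shapes have total mass $\lambda d2^d$, so (F3) follows.

For $\lambda\ge1/4$, take the complete binary tree of height $3d+\log_2d$, divided as follows.

- The nodes at depth $d$ are *hubs*.
- The $d$ nodes lying $\log_2d$ levels below each hub receive the colors $1,\dots,d$.
- The nodes lying $d$ levels below a colored node are probes of that color. The address of a probe is the sequence of left and right steps from the colored node.
- Each probe has $d$ further levels below it.

Adding a fixed vector to the step sequences below all nodes of color $j$ gives (F1). A full shape contains, for every color, a path of $d+1$ nodes from a colored node to a probe. It needs at least $d-1$ more nodes to connect these paths. Below a single hub this bound is attained for any addresses, which proves (F2).

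For (F3), let $Z_h$ be the value of $Z$ at height $h$. Then $Z_0=1$ and $Z_{h+1}=1+\lambda Z_h^2$, so $Z_h$ is nondecreasing in both $h$ and $\lambda$. At $\lambda=1/4$, the numbers $\eta_h=2-Z_h$ satisfy $\eta_0=1$ and $\eta_{h+1}=\eta_h-\eta_h^2/4$. Hence $1/\eta_{h+1}\ge1/\eta_h+1/4$, and $\eta_h\le4/(h+4)$. For every $\lambda\ge1/4$, the probes and all nodes above them are therefore open with probability at least
$$p=\frac d{2d+4}=\frac12-\frac1{d+2}.$$
It suffices to show that the root cluster is full with probability $2^{-O(d)}$. This event is increasing, so we may lower all these probabilities to $p$. Below, $c_1$, $c_2$ and $t_0$ are positive absolute constants.

*Reaching many hubs.* Call a node *reached* if all its proper ancestors are open. Let $X_t$ count the reached nodes at depth $t$, so that $X_{t+1}$ is distributed as $2\,\mathrm{Bin}(X_t,p)$.

For $1\le t\le d$, the number $(t+1)^2/2$ exceeds the mean of $\mathrm{Bin}(t^2,p)$ by at most $3t$. The standard deviation of this binomial is at least $t/3$. By the Berry–Esseen theorem, its tail probabilities differ from the normal ones by $O(1/t)$, uniformly for $1/4\le p\le1/2$. So there are $t_0\ge4$ and $c_1$ such that, for $t_0\le t<d$ and any history with $X_t\ge t^2$, we have $X_{t+1}\ge(t+1)^2$ with probability at least $c_1$.

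With constant probability, all nodes at depths less than $t_0$ are open, and then $X_{t_0}=2^{t_0}\ge t_0^2$. Therefore
$$\Pr[X_d\ge d^2]\ge2^{-O(d)}.\tag{4}$$

*Reading one color.* From a reached hub, its node of color $j$ is reached with probability $p^{\log_2d}\ge e^{-2}/d$. Let $q_t$ be the probability that a given node starts a downward path of $t+1$ open nodes, when each node is open with probability $p$. Then $q_0=p$ and $q_{t+1}=2pq_t(1-q_t/2)$. Using $(1-q/2)^{-1}\le1+q$ for $0\le q\le1$, we obtain
$$\frac1{q_{t+1}}\le\Bigl(1+\frac2d\Bigr)\Bigl(\frac1{q_t}+1\Bigr).$$
Thus $1/q_d\le e^2(d+4)$. Each reached hub therefore contributes a probe of color $j$ to the root cluster with probability at least $c_2/d^2$, independently of the other hubs.

*Reading all colors.* Condition on any state of the nodes above the hubs for which $X_d\ge d^2$. Each color is then read with probability at least $1-e^{-c_2}$. These $d$ events are increasing in the remaining independent choices. By the inequality of Harris (1960), the probability of an intersection of increasing events under a product measure is at least the product of their probabilities. All colors are thus read with conditional probability at least $(1-e^{-c_2})^d$. Together with Eq. 4, this proves (F3). □

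### 6.4 Results

**Theorem 4.** *Fix $1/4\le\lambda\le1$, and consider hard-margin SVMs on binary trees.*

*(a) Under ETH, no algorithm finds a heaviest fragment in time $n^{o(\log n)}$.*

*(b) Under Gap-ETH, there is $\kappa>0$ such that no algorithm finds a fragment of relevance at least $W/n^{\kappa}$ in time $n^{o(\log n)}$.*

*If the arity is unrestricted, both statements hold for every $0<\lambda\le1$.*

*Proof.* Given a formula with $m$ clauses, construct $P$ by Lemma 3. Let $d$ be the least power of two with $d^2\ge11m$, and pad $P$ with unused variables.

(a) Lemmas 4 and 5 give an SVM with $n=2^{O(d)}$. From a heaviest fragment we can compute $W^2$, and hence $\|P\|$ and $m^*$. The total time would be $2^{o(d^2)}=2^{o(m)}$, contradicting ETH.

(b) A uniformly random term of $P$, with its sign, has mean $\bar P=P/(12m)$. If the formula is satisfiable, then $\max|\bar P|=2/3$. If $m^*\le(1-\delta)m$, then $\max|\bar P|\le(2-\delta)/3$.

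Let $P'$ be the sum of $16^d$ independent products, each of $d$ independent random terms of $P$. Two products give the same monomial only if their $2d$ auxiliary variables can be split into equal pairs. These variables are independent and uniform among $6m$ choices, so this event has probability at most $(2d-1)!!/(6m)^d\le(d/(3m))^d$. There are at most $256^d$ pairs of products, and $d=O(\sqrt m)$. With probability $1-o(1)$, all monomials are therefore distinct, and $P'$ is a parity sum.

For fixed $u$, each product is a random sign of mean $\bar P(u)^d$. By Hoeffding's inequality and a union bound,
$$\bigl|16^{-d}P'(u)-\bar P(u)^d\bigr|\le3^{-d}\quad\text{for all }u,$$
except with probability at most $2^{d^2+1}\exp(-(16/9)^d/2)=o(1)$. Hence $(3/16)^d\|P'\|$ is at least $2^d-1$ in the first case and at most $(2-\delta)^d+1$ in the second.

These bounds differ by a factor $2^{\Omega(d)}$. Applying Lemma 4 to $P'$ again gives $n=2^{O(d)}$. For small enough $\kappa$, evaluating a fragment of relevance at least $W/n^\kappa$ distinguishes the two cases. The total time would be $2^{o(m)}$, contradicting Gap-ETH. □

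**Remark 4.** In these instances $1/\gamma\le N^{O(1)}$, so the bounds also hold with $N$ in place of $n$. They apply to exact $\ell_1$-regularized learning as well. Indeed, $\vec u=0$ minimizes $\frac12\sum_i(y_i-\vec u\cdot\vec x_i)^2+\mu\|\vec u\|_1$ exactly when $\|\sum_iy_i\vec x_i\|_\infty\le\mu$. In our instances, this norm is $W$ times a known factor.

Without decay, the problem becomes NP-hard.

**Theorem 5.** *For $\lambda=1$, finding a heaviest fragment is NP-hard, even for hard-margin SVMs on binary trees with $\gamma\ge N^{-O(1)}$.*

*Proof.* Take $P$ from Lemma 3. Build a complete binary tree of height $O(\log m)$, and call its bottom nodes *cells*. Assign distinct cells in the left half to the auxiliary variables, and distinct cells in the right half to the other variables. Give every cell two pre-terminal children, each with one word in $\{0,1\}$. Label the internal nodes by their positions.

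For each term $\sigma\xi x$ of $P$ and each $e\in\{0,1\}^2$, form a tree of class $\sigma(-1)^{e_1+e_2}$. Its words are $(e_1,1-e_1)$ in the cell of $\xi$, $(e_2,1-e_2)$ in the cell of $x$, and $(0,0)$ in all other cells.

Fix one such tree $T$. Any other term uses a cell in which $T$ has $(0,0)$. Exchanging the two words in that cell pairs the trees of that term with opposite classes and equal kernel values with $T$. For the term of $T$ itself, all shapes cancel except those containing a pre-terminal in each of its two cells. By symmetry, their number is the same for every term, so Lemma 2 applies.

At $\lambda=1$, the function $Z$ is largest at the root, and every internal node is open with probability at least $1/2$. Opening two paths of length $O(\log m)$ produces a surviving shape. Thus $\rho$, and hence $\gamma$, is at least $m^{-O(1)}$.

Now let $f$ be a shape with any choice of words. For each cell $j$, put
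$$\chi_j=\mathbf 1[f\text{ is consistent with }(0,1)\text{ in }j]-\mathbf 1[f\text{ is consistent with }(1,0)\text{ in }j].$$
Reset $\chi_j$ to zero if $f$ shows the word $1$ in another cell of the same half. The four trees of the term $\sigma\xi x$ contribute $\sigma\chi_\xi\chi_x$ to $c(f)$. So $w_f=c(f)$ is the value of the polynomial $P$ at $\chi$. Since every $\chi_j$ lies in $[-1,1]$, multilinearity gives $|w_f|\le\|P\|$.

Conversely, any $\pm1$ vector $\chi$ is realized by showing just one word, a $0$, in each cell: on the left for $+1$ and on the right for $-1$. Hence $W=\|P\|=4(m+m^*)$, which decides satisfiability. □

## 7 Conclusions

Greedy reverse engineering of tree kernels assumes that heavy fragments grow out of heavier ones. We have proved a version of this assumption that holds for every machine with $\lambda<1$: it suffices to start from fragments with logarithmically many tips and to expand logarithmically many nodes at a time. This gives an exact quasi-polynomial miner and a lossless selection rule for $\ell_1$-regularized models. Under ETH the order of the miner's exponent is optimal, and on binary trees an inverse-polynomial margin makes the problem polynomial exactly when $\lambda<1/4$.

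These are worst-case asymptotic results. We have not optimized the constant in Eq. 2, which is too large for direct use on ordinary sentences, and the hard instances use a label set that grows with the input. The lookahead needed by models trained on real treebanks remains an empirical question.
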